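# A Sharp Threshold at One Half for Submodular Maximization with a Restricted Supermodularity Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakaue proved that the greedy factor $1-1/e$ for cardinality-constrained maximization cannot be improved in the value oracle model when the submodularity ratio is $1$ and the supermodularity ratio is $1/2-o(1)$. Both ratios are restricted to sets no larger than the cardinality bound. We show that the constant $1/2$ is sharp. For monotone submodular functions with restricted supermodularity ratio at least $\beta\ge 1/2$, the best expected approximation factor with polynomially many queries is $1-1/e+\Theta((\beta-1/2)^4)$. For monotone functions with restricted submodularity and supermodularity ratios at least $\gamma$ and $\beta$, we prove that the best factor is exactly $\max\{1-e^{-\gamma},\gamma\beta\}$ if $\gamma\le\ln 2$, if $\gamma\beta\le 1/2$, or if $\gamma\beta\ge 1-e^{-\gamma}+0.048$. In all other cases it is within $0.048$ of this value.

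## 1 Introduction

This paper concerns the problem

$$\max_{S\subseteq[d]}\ F(S)\quad\text{subject to}\quad |S|\le k, \tag{1}$$

where $F$ is monotone, $F(\emptyset)=0$, and $F$ is accessed through value queries. Write $F(S\mid L)=F(S\cup L)-F(L)$. We assume that

$$\gamma F(S\mid L)\ \le\ \sum_{j\in S}F(j\mid L)\ \le\ \beta^{-1}F(S\mid L)\qquad\text{whenever } |L|\le k,\ |S\setminus L|\le k. \tag{2}$$

In the terminology of Sakaue [11], $F$ is weakly modular with submodularity ratio $\gamma_{k,k}\ge\gamma$ and supermodularity ratio $\tilde\gamma_{k,k}\ge\beta$. This restricted condition is what strong convexity and smoothness on $2k$-sparse vectors provide in $\ell_0$-constrained minimization [6, 11].

Two guarantees are known under (2). Greedy achieves $1-e^{-\gamma}$. The single-stage algorithm, which returns the $k$ best singletons, achieves $\gamma\beta$. Sakaue asked whether the supermodularity ratio allows an improvement of the first guarantee, and proved that it does not when $\gamma=1$ and $\beta=1/2-o(1)$.

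The single-stage algorithm overtakes Greedy only at $\beta=1-1/e$ when $\gamma=1$, so one might expect the hardness to persist up to that value. Can the constant $1/2$ be raised? For general $(\gamma,\beta)$, can any algorithm beat both known guarantees?

### 1.1 Our Contribution

We answer the first question completely and the second for most parameters. The appendix contains the proofs.

**Hardness.** Section 3 gives two lower bounds. For submodular $F$ and $\beta\ge1/2$, no algorithm with polynomially many queries exceeds $1-1/e+O((\beta-1/2)^4)$. For general $F$ satisfying (2), none exceeds $\max\{1-e^{-\gamma},\gamma\beta\}$, unless $(\gamma,\beta)$ lies in an explicit region that covers about 4% of the unit square. In particular, the approximability is settled for every $\beta$ when $\gamma\le\ln2$. Beating either bound by a constant takes $d^{\Omega(k)}$ queries when $k$ is large and $d\ge k^3$.

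**An algorithm above one half.** Section 4 shows that Residual Random Greedy achieves $1-1/e+\Omega((\beta-1/2)^4)$ in expectation for submodular $F$, which matches the first lower bound. If only (2) is assumed, with $\gamma=1$, its advantage is $\Omega((\beta-1/2)^6)$. Thus the constant $1/2$ in [11] cannot be replaced by any larger one.

### 1.2 Related Work

Das and Kempe [5] introduced the submodularity ratio, and Bogunovic et al. [2] the supermodularity ratio. Nemhauser and Wolsey [9] proved that $1-1/e$ is optimal for submodular functions. Harshaw et al. [7] proved that $1-e^{-\gamma}$ is optimal when no supermodularity ratio is prescribed. The closest result to ours is Sakaue's theorem described above.

Bounded curvature is a stronger assumption than a bounded supermodularity ratio [2]. Bian et al. [1] analyzed Greedy under it. Sviridenko et al. [12] found the optimal factor for submodular functions, and Pedramfar and Aggarwal [10] found it for functions with weakly diminishing returns. Neagu et al. [8] recently determined worst cases of batch greedy in terms of ratios and curvatures. Our lower bounds concern arbitrary algorithms and assume no curvature bound.

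We borrow the hidden-set argument from [9], as [7] and [11] do. Making the hidden set invisible to first order is the principle behind Vondrák's symmetry gap [13]. Our interpolation in $\beta$ adapts the addition of a modular term in [12]. Residual Random Greedy is due to Buchbinder et al. [3], and Chen et al. [4] analyzed it for weakly submodular functions over matroids. What is new here is the design of the hard functions and the analysis of that algorithm through the supermodularity ratio.

## 2 Preliminaries

### 2.1 Notation and Definitions

**Classes.** For $\gamma,\beta\in(0,1]$, let $\mathcal W(\gamma,\beta)$ be the class of instances of (1) that satisfy (2). Let $\mathcal S(\beta)\subseteq\mathcal W(1,\beta)$ consist of those in which $F$ is submodular on all of $2^{[d]}$. We write $S^*$ for an optimal set of size $k$, and $x_+=\max\{x,0\}$. Note that $F(j\mid L)=0$ for $j\in L$.

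**Optimal factors and barriers.** For a class $\mathcal C$, let $\rho(\mathcal C)$ be the supremum of the expected approximation factors guaranteed on $\mathcal C$ by randomized algorithms with $\mathrm{poly}(d)$ queries.

A number $c$ is a *barrier* for $\mathcal C$ if for every $\epsilon>0$ there is $\delta>0$ with the following property. For all large $k$ and all $d\ge k^3$, every randomized algorithm with at most $d^{\delta k}$ queries has expected factor at most $c+\epsilon$ on some instance of $\mathcal C$ with these $d$ and $k$. A barrier bounds $\rho(\mathcal C)$ from above. It also applies to fixed-parameter algorithms, which make $g(k)\,\mathrm{poly}(d)$ queries.

**Proposition 1** ([5, 11]). *On $\mathcal W(\gamma,\beta)$, Greedy achieves $1-e^{-\gamma}$ and the single-stage algorithm achieves $\gamma\beta$.*

### 2.2 Hiding a Set

Fix $1\le\ell<k$ and consider the grid $\{0,\dots,k-\ell\}\times\mathbb Z_{\ge0}$. For a point $p=(m,n)$, let $|p|=m+n$. Given $M\subseteq[d]$ of size $k$, define

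$$\pi_M(S)=(m,\ |S|-m),\qquad m=(|S\cap M|-\ell)_+ .$$

Both coordinates are nondecreasing in $S$. A nondecreasing function $H$ on the grid with $H(0,0)=0$ therefore gives a monotone normalized function $F_M=H\circ\pi_M$.

**Lemma 1** (following [9]). *Suppose also that $H$ is constant on $\{|p|>4k\}$ and $H(k-\ell,0)>0$. If $k$ is large and $d\ge k^3$, every algorithm with at most $d^{\ell/8}$ queries has, on some $F_M$, expected factor at most*

$$\frac{H(0,k)}{H(k-\ell,0)}+2d^{-\ell/8}.$$

## 3 Hardness Results

### 3.1 Submodular Functions

**Theorem 1.** *There is an absolute constant $C$ such that, for every $\beta\in(0,1]$, the number $1-1/e+C(\beta-1/2)_+^4$ is a barrier for $\mathcal S(\beta)$.*

In the limit, the hard function of [9, 11] is $1-ze^{-y}$. Here $z$ is the fraction of the hidden set that is still missing, and $yk$ is the number of other chosen elements. Its supermodularity ratio approaches $1/2$ only when $z$ is small, and then $|L|\le k$ forces $y\le z$. We flatten the function on a corner of side $\Theta(\xi)$. This raises the ratio by $\Omega(\xi)$, while the attainable factor rises by only $O(\xi^4)$.

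### 3.2 General Ratios

Let $\delta_*=(e-2)^2/(4e)<0.048$, and define the exceptional region

$$\mathcal E=\{(\gamma,\beta):\ \gamma>\ln2,\ \ 1/2<\gamma\beta<1-e^{-\gamma}+\delta_*\}.$$

**Theorem 2.** *If $(\gamma,\beta)\in(0,1]^2\setminus\mathcal E$, then $\max\{1-e^{-\gamma},\gamma\beta\}$ is a barrier for $\mathcal W(\gamma,\beta)$. If $(\gamma,\beta)\in\mathcal E$, then $1-e^{-\gamma}+\delta_*$ is a barrier.*

Together with Proposition 1, this gives the following.

**Corollary 2.1.** *Outside $\mathcal E$, we have $\rho(\mathcal W(\gamma,\beta))=\max\{1-e^{-\gamma},\gamma\beta\}$. In particular, $\rho(\mathcal W(1,\beta))=\beta$ for $\beta\ge e/4$.*

**Discussion.** Outside $\mathcal E$, one of the two extreme multi-stage schedules of [11], with $k$ stages or with one, is optimal among all algorithms with polynomially many queries. The next section shows that some exceptional region is unavoidable.

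## 4 Residual Random Greedy

The following algorithm makes $O(dk)$ queries and does not need to know $\gamma$ or $\beta$.

**Algorithm 1** (Residual Random Greedy [3])

1. Set $S_0=\emptyset$.
2. For $i=0,\dots,k-1$, let $C_i$ consist of $k-i$ elements of $[d]\setminus S_i$ with the largest values of $F(j\mid S_i)$. Form $S_{i+1}$ by adding a uniformly random element of $C_i$ to $S_i$.
3. Return $S_k$.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for every $\beta\in(1/2,1]$.*

*(a) On $\mathcal S(\beta)$, Algorithm 1 has expected factor at least $1-1/e+c(\beta-1/2)^4$.*

*(b) On $\mathcal W(\gamma,\beta)$ with $\gamma\ge1-c(\beta-1/2)^4$, it has expected factor at least $1-e^{-\gamma}+c(\beta-1/2)^6$.*

The idea is as follows. Suppose that the algorithm barely beats the greedy factor. Let $L$ consist of an early solution $S_i$ and all but a random fraction $a$ of $S^*$. Add to $L$ the rest of $S^*$ and $(1-a)k$ elements of $C_i$. We show that the joint gain is about $a$, while the individual gains sum to about $a(2-a)$. For small $a$ this contradicts $\beta>1/2$.

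**Corollary 3.1.** *For $1/2\le\beta\le1$,*

$$\rho(\mathcal S(\beta))=1-1/e+\Theta\big((\beta-1/2)^4\big).$$

*Moreover, $\rho(\mathcal W(1,\beta))=1-1/e$ if and only if $\beta\le1/2$.*

Part (b) also shows that the formula of Corollary 2.1 fails on an open subset of $\mathcal E$, for example when $0.55<\beta<0.6$ and $\gamma$ is close to $1$.

**Discussion.** Greedy itself does not have the guarantee of Theorem 3. Consider the classical coverage example (compare [8, Proposition 1]),

$$F(S)=1-(1-|S\cap S^*|/k)(1-u(S)).$$

Here $u$ is modular, vanishes on $S^*$, and gives $k\ge2$ other elements the weights $k^{-1}(1-1/k)^{i-1}$, $i\in[k]$. With adverse ties, Greedy obtains $1-(1-1/k)^k$. Adding a set shrinks the two factors by fractions $\alpha\le1$ and $b\le3/4$. The supermodularity ratio is therefore at least the minimum of $(\alpha+b-\alpha b)/(\alpha+b)$ over this range, which is $4/7$.

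## 5 Conclusion

For submodular functions, a restricted supermodularity ratio starts to help exactly at $1/2$, and the benefit is of fourth order. For general restricted ratios, the two known guarantees are jointly optimal outside $\mathcal E$.

We have not determined the exact factor inside $\mathcal E$. For $\mathcal W(1,\beta)$, our bounds on the advantage near $\beta=1/2$ have orders six and four. The lower bounds concern general value oracles, and we make no such claim for objectives that come from a convex loss.

# Appendix

Section A proves Lemma 1 and sets up notation for the lower bounds. Sections B, C and D prove Theorems 1, 2 and 3. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute throughout.

## A Hiding a Set

**Proof of Lemma 1.** Choose $M$ uniformly at random. For a fixed set $S$, the value $F_M(S)$ can differ from $H(0,|S|)$ only if $|S|\le4k$ and $|S\cap M|>\ell$. This event has probability at most

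$$\binom{4k}{\ell}(k/d)^\ell\le(4k^2/d)^\ell\le d^{-\ell/4}.$$

Fix the algorithm's random bits and run it on the oracle $S\mapsto H(0,|S|)$. With probability at least $1-2d^{-\ell/8}$, the function $F_M$ agrees with this oracle on all the queries and on the output. The run on $F_M$ is then identical and has value at most $H(0,k)$, whereas $F_M(M)\ge H(k-\ell,0)$. Averaging over the bits and over $M$ proves the lemma. ∎

**Notation.** For grid points $p=(m,n)\le q=p+(A,B)$, put

$$z=1-\frac mk,\quad y=\frac nk,\quad \alpha=\frac A{k-m},\quad b=\frac Bk,\quad t=t(p,q)=\alpha+b.$$

Call $(p,q)$ *admissible* if $|p|\le k$ and $A+B\le k$. In that case

$$y\le z,\qquad \alpha<1,\qquad \alpha z+b\le1. \tag{A1}$$

Let $D_1H$ and $D_2H$ be the forward differences of $H$. For $j\notin L$ and $p=\pi_M(L)$, the marginal $F_M(j\mid L)$ equals $D_1H(p)$ if $j\in M$ and $|L\cap M|\ge\ell$. Otherwise it equals $D_2H(p)$.

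Disjoint sets $L,S$ of size at most $k$ give an admissible pair $p=\pi_M(L)$, $q=\pi_M(L\cup S)$, and

$$\sum_{j\in S}F_M(j\mid L)=\begin{cases}A\,D_1H(p)+B\,D_2H(p)&\text{if }|L\cap M|\ge\ell,\\ (A+B)\,D_2H(p)&\text{otherwise.}\end{cases} \tag{A2}$$

The second case occurs only when $m=0$. If $A=0$, the term with $D_1H$ is omitted.

## B Proof of Theorem 1

**Construction.** Let $\xi>0$ be small and write $s=2\xi-y$. Define

$$f_1(y)=1+s,\qquad f_2(y)=\xi+(1-\xi)e^{s/(1-\xi)}\qquad(0\le y\le2\xi).$$

Let both functions equal $e^s$ on $[2\xi,2]$, and $e^{2\xi-2}(3-y)_+$ for $y\ge2$. They are nonnegative, convex and nonincreasing, and $f_1\le f_2$. Set

$$V(z,y)=\min\{z,\xi\}f_1(y)+(z-\xi)_+f_2(y),\qquad H(m,n)=V(1,0)-V(z,y).$$

Then $H$ is nondecreasing, and it is constant for $|p|>4k$.

**Submodularity.** Let $v_1$ be the left derivative of $V$ in $z$. It equals $f_2(y)$ for $z>\xi$ and $f_1(y)$ for $z\le\xi$. Let $v_2$ be minus the right derivative of $V$ in $y$. Neither rate increases when $z$ decreases or $y$ increases. Hence $D_1H$ and $D_2H$ are nonincreasing on the grid, and $kD_iH(p)\le v_i(z,y)$.

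Direct differentiation gives

$$v_2(1,y)\ge v_1(1,y)\ \text{ for all }y,\quad\text{with equality for }y\le2. \tag{B1}$$

As $L$ grows, the marginal of an element can change type only from $D_2H(0,n)$ to $D_1H(p')$ with $p'\ge(0,n+1)$. By (B1),

$$kD_2H(0,n)\ge v_2\big(1,\tfrac{n+1}k\big)\ge v_1\big(1,\tfrac{n+1}k\big)\ge kD_1H(p').$$

Thus every $F_M$ is submodular.

**Supermodularity ratio.** We compare $V$ with $\bar V=ze^s$. For $z>0$ and $y\le2$, the definitions give

$$\frac V{\bar V}=1+O(\xi^2),\qquad \frac{v_1}{e^s}=1+O(\xi^2),\qquad 1-O(\xi)\le\frac{v_2}{\bar V}\le1+O(\xi^2). \tag{B2}$$

If $y\le z\le\xi$, then $s\ge\xi$, and so

$$v_2=z\le e^{-\xi}\bar V. \tag{B3}$$

Fix disjoint $L,S$ of size at most $k$ with $S\ne\emptyset$. Let $\Sigma$ be the sum in (A2) and let $\Gamma=F_M(S\mid L)$. Below, $\bar V$, $v_1$ and $v_2$ are evaluated at the point $(z,y)$ of $L$. By (B1), in both cases of (A2),

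$$\Sigma\le\alpha z v_1+bv_2\le(1+O(\xi^2))\,\bar V t. \tag{B4}$$

The gain that corresponds to $\Gamma$ for $\bar V$ is $\bar Vg$, where $g=1-(1-\alpha)e^{-b}$. The function $g-t/2$ is affine in $\alpha$ and concave in $b$. It vanishes at $(0,0)$ and $(1,1)$, and it exceeds $1/8$ at $(1,0)$ and $(0,1)$. Therefore

$$g\ge\frac t2+\frac{\alpha(1-b)+b(1-\alpha)}8\ge t\Big(\frac12+\frac{2-t}{16}\Big). \tag{B5}$$

We use (B2) in two ways. Integrating the rates gives $\Gamma\ge(1-O(\xi))\bar Vg$. Comparing the values at the endpoints gives $\Gamma\ge\bar V(g-O(\xi^2))$. There are three cases.

1. If $t\le3/2$, the first estimate gives $\Gamma\ge(17/32-O(\xi))\Sigma$.
2. If $t>3/2$ and $z>\xi$, then (A1) gives $t\le1+\alpha(1-z)\le2-\xi$. The second estimate yields $\Gamma\ge(1/2+\xi/16-O(\xi^2))\Sigma$.
3. If $t>3/2$ and $z\le\xi$, then $b\ge1/2\ge t/4$. By (A1), the bound (B3) applies and improves (B4) to $\Sigma\le\bar Vt(1-\xi/4+O(\xi^2))$. The second estimate yields $\Gamma\ge(1/2+\xi/8-O(\xi^2))\Sigma$.

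Hence there is an absolute $\xi_0>0$ such that $F_M\in\mathcal S(1/2+\xi/20)$ whenever $\xi\le\xi_0$.

**The gap.** Expanding the exponential gives

$$V(1,0)=1+2\xi+\sum_{j\ge2}\frac{(2\xi)^j}{j!\,(1-\xi)^{j-2}}=e^{2\xi}+O(\xi^4).$$

We have $H(0,k)=V(1,0)-e^{2\xi-1}$. Since $V$ is convex in $z$ and vanishes at $z=0$, we also have $H(k-\ell,0)\ge(1-\ell/k)V(1,0)$. So

$$\frac{H(0,k)}{H(k-\ell,0)}\le\frac{1-1/e+O(\xi^4)}{1-\ell/k}.$$

Apply Lemma 1 with $\ell=\lceil\epsilon'k\rceil$ for an arbitrarily small constant $\epsilon'>0$. If $0<\beta-1/2\le\xi_0/20$, take $\xi=20(\beta-1/2)$. If $\beta\le1/2$, take $\xi$ arbitrarily small. For the remaining $\beta$, the claim is trivial once $C$ is large. ∎

## C Proof of Theorem 2

Put $w=1-e^{-\gamma}$, $v=(1-1/k)^\gamma$, $\kappa=1+1/\ell$ and $\omega=\min\{w,1/2\}/\kappa$. Define $R(m,n)=z^\gamma v^n$. For $p\le q$, we have $R(q)/R(p)=((1-\alpha)(1-1/k)^B)^\gamma$. Hence

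$$1-t\le R(q)/R(p)\le e^{-\gamma t},\qquad\text{and}\qquad e^{-\gamma t}\le1-wt\ \text{ if }t\le1. \tag{C1}$$

The function $1-R$ need not gain enough on admissible pairs with $t>1$. We repair it with a lower envelope:

$$\tilde R(q)=\min\Big\{R(q),\ \ \min_{(p,q')\text{ admissible},\ q'\le q}R(p)\big(1-\omega\,t(p,q')\big)\Big\}.$$

This function is nonincreasing. It is nonnegative because $t\le2$ on admissible pairs. The next lemma shows that the repair preserves weak submodularity.

**Lemma C1.** *We have $\tilde R(q)=R(q)$ for $|q|\le k+1$. For every admissible $(p,q)$,*

$$\omega R(p)\,t\le\tilde R(p)-\tilde R(q)\le R(p)\,t.$$

*Proof.* If $p\le q'\le q$ and $|q|\le k+1$, then $t=t(p,q')\le(k+1-m)/(k-m)\le\kappa$. By (C1),

$$R(q)\le R(p)e^{-\gamma t/\kappa}\le R(p)(1-\omega t).$$

This proves the first claim. The left inequality then follows from the definition of $\tilde R$.

For the right inequality, fix an admissible pair $(p',q)$ and let $U(x)=R(x)(1-t(x,q))$ for $x\le q$. We must show $\tilde R(q)\ge U(p')$, and we may assume $U(p')>0$. By (C1), $R(q)\ge U(p')$. It remains to bound the term of each admissible $(p,q')$ with $q'\le q$.

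We first check that $U$, once positive, does not decrease under a unit step toward $q$. At a point with coordinates $z$ and $n$,

$$U=v^n\big(z_qz^{\gamma-1}-bz^\gamma\big),$$

where $z_q$ is the $z$-coordinate of $q$. This does not decrease when $z$ decreases. A step in $n$ replaces the factor $f=1-t\in(0,1-1/k]$ by $v(f+1/k)\ge(1-1/k)(f+1/k)\ge f$.

Let $x$ be the coordinatewise maximum of $p$ and $p'$. Then $x\le q$ and $U(x)\ge U(p')>0$. Put $t_1=t(p,x)$ and $t_2=t(x,q)<1$.

We claim that $t_1\le1$. If $x$ differs from $p$ in at most one coordinate, this holds because both coordinates of $x$ are at most $k$. Otherwise $x=p'$, and it follows from $|p'|\le k$.

Also $t(p,q')\le t(p,q)\le t_1+t_2$. Using (C1) and $1-\omega t_1\ge1/2\ge\omega$, we obtain

$$U(p')\le R(x)(1-t_2)\le R(p)(1-\omega t_1)(1-t_2)\le R(p)\big(1-\omega\,t(p,q')\big).\qquad∎$$

For large $\beta$ we need a second estimate.

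**Lemma C2.** *If $\ln2\le\gamma\le1$ and $(p,q)$ is admissible, then*

$$R(q)-R(p)(1-wt)\le\delta_*\,b\,(1-R(p)).$$

*Proof.* By (C1), we may assume $u=t-1>0$. Then $u<b<1$ and $1-\alpha=b-u$. Since $be^{-b}\le1/e$,

$$R(q)/R(p)\le\big((b-u)e^{-b}\big)^\gamma\le e^{-\gamma}(1-\gamma u/b).$$

So the left side of the lemma is at most $R(p)\,u\,(w-\gamma e^{-\gamma}/b)$.

By (A1), $1/z\ge1+u/(1-b)$. Since $R(p)\le z^\gamma$,

$$\frac{1-R(p)}{R(p)}\ge\Big(1+\frac u{1-b}\Big)^\gamma-1\ge\frac ub\big((1-b)^{-\gamma}-1\big)\ge\frac{\gamma u}{1-b(1+\gamma)/2}.$$

The second step uses concavity in $u\in[0,b]$. The third holds because the series of $(1-b)^{-\gamma}-1$ starts with $\gamma b$, and each later coefficient is at least $(1+\gamma)/2$ times the previous one.

It now suffices to show that

$$e^{-\gamma}\Big(\frac{e^\gamma-1}\gamma-\frac1b\Big)\Big(\frac1b-\frac{1+\gamma}2\Big)\le\delta_*.$$

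The two brackets sum to $\frac12+\frac{\gamma^2}6+\frac{\gamma^3}{24}+\cdots\le\frac12+(e-\frac52)\gamma^2$. The left side is therefore at most

$$\phi(\gamma)=\tfrac14e^{-\gamma}\big(\tfrac12+(e-\tfrac52)\gamma^2\big)^2.$$

The function $\phi$ is log-convex on $[0,1]$, because $(e-\frac52)\gamma^2<\frac12$ there. Finally, $\phi(\ln2)<0.046<\delta_*=\phi(1)$. ∎

**Proof of Theorem 2.** Define

$$H_0=1-\tilde R,\qquad H_1(m,n)=1-z^\gamma+(1-v)n.$$

For an admissible pair and $i\in\{0,1\}$, let $\Gamma_i=H_i(q)-H_i(p)$ and $\Sigma_i=A\,D_1H_i(p)+B\,D_2H_i(p)$. Both functions satisfy $D_1H_i(0,n)=D_2H_i(0,n)$ for $n\le k$. So $\Sigma_i$ equals the sum (A2) in both cases.

We have $\gamma/j\le1-(1-1/j)^\gamma\le\gamma/(j-1)\le\kappa\gamma/j$ for $j\ge\ell+1$. Together with Lemma C1, this gives

$$\gamma R(p)t\le\Sigma_0\le\kappa\gamma R(p)t,\qquad \omega R(p)t\le\Gamma_0\le\Sigma_0/\gamma. \tag{C2}$$

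The function $H_1$ is a convex function of $m$ plus a linear function of $n$. Its gain in the first coordinate is at most $z^\gamma\alpha\le A\,D_1H_1(p)/\gamma$. Also $D_1H_1\ge D_1H_0$ and $D_2H_1-D_2H_0=(1-v)(1-R)$ at $p$. Hence

$$\Sigma_1\le\Gamma_1\le\Sigma_1/\gamma,\qquad \Sigma_1-\Sigma_0\ge\gamma b(1-R(p))\ge0. \tag{C3}$$

For a number $\beta_0<1$ with $\beta_0\le\beta$, set

$$\mu=\frac{1-\beta}{1-\beta_0},\qquad H=\mu H_0+(1-\mu)H_1.$$

On $\{|p|>4k\}$, redefine $H$ as its maximum over $\{|p|\le4k\}$. This preserves monotonicity and affects no admissible pair.

Let $\Gamma$ and $\Sigma$ be the corresponding quantities for $H$. By (C2) and (C3), $\gamma\Gamma\le\Sigma$. Since $(1-\mu)(1-\beta)=\mu(\beta-\beta_0)$,

$$\Gamma-\beta\Sigma\ge\mu\big[\Gamma_0-\beta_0\Sigma_0+(\beta-\beta_0)(\Sigma_1-\Sigma_0)\big]. \tag{C4}$$

So $F_M\in\mathcal W(\gamma,\beta)$ whenever the bracket is nonnegative on all admissible pairs.

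Take $\ell=\lceil\epsilon'k\rceil$ with $\epsilon'>0$ arbitrarily small, and let $k\to\infty$. Then $\kappa\to1$, and

$$H(0,k)=\mu w+(1-\mu)\gamma+o(1),\qquad H(k-\ell,0)=1-(\ell/k)^\gamma.$$

By Lemma 1, the limit of $\mu w+(1-\mu)\gamma$ is then a barrier. It remains to choose $\beta_0$. We use the fact that a barrier for a larger $\beta$ is also a barrier for a smaller one.

*Case 1: $\gamma\le\ln2$.* Here $w\le1/2$. We may raise $\beta$ so that $\gamma\beta\ge w$. Take $\beta_0=\omega/(\gamma\kappa)$. The bracket is nonnegative by (C2) and (C3). Since $\beta_0\to w/\gamma$, the barrier is $\gamma\beta$.

*Case 2: $\gamma>\ln2$ and $\gamma\beta\le1/2$.* We may assume $\gamma\beta=1/2$. The same choice $\beta_0=\omega/(\gamma\kappa)$ works. Now $\beta_0\to\beta<1$, so $\mu\to1$ and the barrier is $w$.

*Case 3: $\gamma>\ln2$ and $\gamma\beta\ge w+\delta_*$.* Take $\beta_0=w/(\gamma\kappa)$. Since $\Gamma_0\ge R(p)-R(q)$, the bracket is at least

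$$R(p)-R(q)-wR(p)t+\delta_*b(1-R(p)).$$

This is nonnegative by Lemma C2. The barrier is $\gamma\beta$.

Finally, if $(\gamma,\beta)\in\mathcal E$, raise $\beta$ to $(w+\delta_*)/\gamma$ and apply Case 3. This value is below $1$ because $\gamma-w\ge\ln2-1/2>\delta_*$. ∎

## D Proof of Theorem 3

The notation of this section is independent of Sections A to C. Normalize $F(S^*)=1$. For $X\subseteq[d]$, let $W_i(X)=\sum_{j\in X}F(j\mid S_i)$. Define

$$r_i=1-F(S_i),\qquad o_i=\frac{|S_i\cap S^*|}k,\qquad G_i=\frac k{k-i}W_i(C_i),\qquad \sigma_i=G_i-\gamma r_i.$$

Thus $\sigma_i$ is the slack in the usual greedy inequality. Let $g_i=\mathbb E F(S_i)$ and $\varepsilon=\frac1k\sum_{i=0}^{k-1}\mathbb E\sigma_i$.

**Lemma D1.** *For $0\le i<k$, the following hold.*

*(i) $W_i(S^*)\le\gamma r_i+\sigma_i$ and $\sigma_i\ge\gamma r_io_i\ge0$.*

*(ii) If $i\ge1$, then $W_i(C_i\cap S^*)\le(1+k/i)\sigma_i+|C_i\cap S^*|/k$.*

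*(iii) $g_{i+1}-g_i=\mathbb EG_i/k$, and $g_k\ge1-(1-\gamma/k)^k+\varepsilon/e$.*

*Proof.* The set $S^*\setminus S_i$ has $k(1-o_i)\ge k-i$ elements, so its average marginal is at most that of $C_i$. With (2), this gives $(1-o_i)G_i\ge W_i(S^*)\ge\gamma r_i$, which implies (i).

Let $\lambda$ be the smallest marginal in $C_i$, and let $Y=W_i(C_i)-(k-i)\lambda$. Every set $X$ satisfies $W_i(X)\le Y+\lambda|X|$. Since $G_i=k\lambda+kY/(k-i)$, we get $\sigma_i\ge G_i-W_i(S^*)\ge iY/k$. Also $k\lambda\le G_i\le1+\sigma_i$. Taking $X=C_i\cap S^*$ proves (ii).

The identity in (iii) is the selection rule. It gives $1-g_{i+1}=(1-\gamma/k)(1-g_i)-\mathbb E\sigma_i/k$. Unroll this recursion and use $(1-\gamma/k)^{k-1}\ge1/e$. ∎

**An early window.** Lowering $\beta$ to $3/5$ if necessary changes $\beta-1/2$ by a factor of at most $5$. So we may assume $\eta=\beta-1/2\le1/10$. Let $n\ge1$ be an integer with $\tau=n/k\le\eta/4$, and put

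$$\theta=\frac\varepsilon{\tau^2}+\frac{1-\gamma}\tau.$$

Assume for now that $\theta\le1$. Then $\gamma\ge1/2$.

By averaging, there are indices $i_1\in[n,2n)$ and $i_2\in[3n,4n)$ at which $\mathbb E\sigma_i\le\varepsilon/\tau$. For random variables $X_i$, let $\langle X_i\rangle$ be the mean of $\mathbb EX_i$ over $i_1\le i<i_2$. There are at least $n$ such indices, so

$$\mathbb E\sigma_{i_1},\ \ \mathbb E\sigma_{i_2},\ \ \langle\sigma_i\rangle,\ \ 1-\gamma\ \le\ \tau\theta. \tag{D1}$$

For $i\le4n$, we have $g_i\le4\tau+\varepsilon\le5\tau$. Consequently $\langle G_i\rangle=1+O(\tau)$.

The next lemma says that the candidates overlap little with $S^*$.

**Lemma D2.** $\langle W_i(C_i\cap S^*)\rangle=O(\theta+\tau)$.

*Proof.* Since $o_{i_2}\le4\tau$, Lemma D1(i) gives

$$\mathbb Eo_{i_2}=\mathbb E[r_{i_2}o_{i_2}]+\mathbb E[F(S_{i_2})o_{i_2}]\le2\tau\theta+20\tau^2.$$

The selection rule gives $\mathbb E[o_{i+1}-o_i]\ge\mathbb E|C_i\cap S^*|/k^2$. Summing over the window, we get $\langle|C_i\cap S^*|/k\rangle\le2\theta+20\tau$. Now use Lemma D1(ii), with $1+k/i\le2/\tau$. ∎

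Order $S^*$ uniformly at random, independently of the algorithm, and let $S^*_m$ be its first $m$ elements. Define

$$\Phi_i(m)=\mathbb EF(S_i\cup S^*_m),\qquad P_i(m)=\frac k{k-i}\sum_{j\in C_i}F(j\mid S_i\cup S^*_m).$$

**Lemma D3.** *Let $m\le k-4n$ or $m=k$, and put $x=m/k$. For $i\le4n$,*

$$-(1-\gamma)\le\Phi_i(m)-x-(1-x)g_i\le2\,\mathbb E\sigma_i. \tag{D2}$$

*Moreover,*

$$\langle P_i(m)\rangle=(1-x)(1+O(\tau))+O(\theta). \tag{D3}$$

*Proof.* By (2) and Lemma D1(i),

$$\Phi_i(m)\le g_i+\frac x\gamma\,\mathbb EW_i(S^*)\le g_i+x(1-g_i)+2\,\mathbb E\sigma_i.$$

For $m=k$, the lower bound follows from monotonicity. For $h<k-4n$, the set $S_i\cup S^*_h$ has at most $k$ elements. Applying (2) at this set gives

$$1-\Phi_i(h+1)\le\Big(1-\frac\gamma{k-h}\Big)(1-\Phi_i(h)).$$

By induction, $1-\Phi_i(m)\le(1-\gamma x)(1-g_i)$. This proves (D2).

By independence, $\mathbb EP_i(m)=k(\Phi_{i+1}(m)-\Phi_i(m))$. Sum this over the window, and apply (D2) and (D1) at $i_1$ and $i_2$. Since $k/(i_2-i_1)\le1/\tau$, we get $\langle P_i(m)\rangle=(1-x)\langle G_i\rangle+O(\theta)$. ∎

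**Lemma D4.** *There is an absolute constant $K\ge1$ such that $\eta^2\le K(\theta+\tau)$. If $F$ is submodular, then $\eta^2\le K(\theta+\eta\tau)$.*

Both claims are trivial when $\theta>1$, so the lemma holds without our temporary assumption.

*Proof.* Choose $m$ with $a=1-m/k\in[\eta,2\eta]$. Such an $m$ exists because $1/k\le\eta/4$, and it satisfies $m\le k-4n$. For $i$ in the window, let $T_i$ be a uniformly random $m$-subset of $C_i$, chosen independently of the order of $S^*$. Put

$$L_i=S_i\cup S^*_m,\qquad Z_i=F(S_i\cup S^*\cup T_i).$$

We bound $\langle Z_i\rangle$ from both sides.

*Lower bound.* Both $L_i$ and $(S^*\cup T_i)\setminus L_i$ have at most $k$ elements. By (2),

$$
\begin{aligned}
Z_i-F(L_i)&\ge\beta\Big[\sum_{j\in S^*}F(j\mid L_i)+\sum_{j\in T_i}F(j\mid L_i)-\sum_{j\in C_i\cap S^*}F(j\mid L_i)\Big]\\
&\ge\beta\gamma\,(1-F(L_i))+\beta\sum_{j\in T_i}F(j\mid L_i)-F(C_i\cap S^*\mid L_i).
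\end{aligned}
$$

We estimate the three terms. First, (D2) gives $\langle1-F(L_i)\rangle\le a+(1-\gamma)$.

Second, the sum over $T_i$ has expectation $(1-a)\,\mathbb EP_i(m)$. By (D3), its mean over the window is $a(1-a)+O(\theta+a\tau)$.

Third, applying (2) at $S_i$ gives

$$\mathbb EF\big(L_i\cup(C_i\cap S^*)\big)\le g_i+\frac{1-a}\gamma\,\mathbb EW_i(S^*)+\frac a\gamma\,\mathbb EW_i(C_i\cap S^*).$$

Use Lemma D1(i) and subtract the lower bound on $\Phi_i(m)$ from (D2). This yields

$$\mathbb EF(C_i\cap S^*\mid L_i)\le2\,\mathbb E\sigma_i+(1-\gamma)+2a\,\mathbb EW_i(C_i\cap S^*).$$

By Lemma D2, the mean of this term is $O(\theta+a\tau)$.

Combining the three estimates, we obtain

$$\langle Z_i\rangle-1\ge-(1-\beta)a+\beta a(1-a)-O(\theta+a\tau)\ge\tfrac45\eta^2-O(\theta+\eta\tau). \tag{D4}$$

In the last step, the main term equals $a(2\eta-\beta a)$, and we used $\beta\le3/5$.

*Upper bound for submodular $F$.* Submodularity at $S_i\cup S^*$ gives $Z_i\le F(S_i\cup S^*)+P_i(k)$. By Lemma D3 with $m=k$, we get $\langle Z_i\rangle-1\le O(\theta)$.

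*Upper bound in general.* The set $S_i\cup S^*$ may be too large for (2), so we use $L_i'=S_i\cup S^*_{k-4n}$ instead. We have $|L_i'|\le k$ and $|(S^*\cup T_i)\setminus L'_i|\le4n+m\le k$. Also $F(L_i')\le1$, because $L_i'$ is feasible. Using both inequalities in (2),

$$Z_i\le F(L'_i)+\frac1\gamma\sum_{j\in S^*\cup T_i}F(j\mid L'_i)\le1+4F(S^*\mid L'_i)+2P_i(k-4n).$$

Here $\mathbb EF(S^*\mid L_i')=\Phi_i(k)-\Phi_i(k-4n)$. Lemma D3 therefore gives $\langle Z_i\rangle-1\le O(\theta+\tau)$.

Comparing each upper bound with (D4) proves the lemma. ∎

**Proof of Theorem 3.** For (a), take $\gamma=1$ and $\tau_0=\eta/(4K)$. For (b), take $\tau_0=\eta^2/(4K)$. If $c$ is small enough, then in both cases

$$1-\gamma\le\frac{\eta^2\tau_0}{8K}.$$

Suppose first that $k\tau_0\ge1$. Let $n=\lfloor k\tau_0\rfloor$, so that $\tau_0/2\le\tau\le\tau_0$. Lemma D4 gives $\theta\ge3\eta^2/(4K)$, while $(1-\gamma)/\tau\le\eta^2/(4K)$. Hence

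$$\varepsilon\ge\frac{\eta^2\tau^2}{2K}\ge\frac{\eta^2\tau_0^2}{8K}.$$

This is $\Omega(\eta^4)$ in (a) and $\Omega(\eta^6)$ in (b). Lemma D1(iii) then gives the claimed factors.

Suppose instead that $k\tau_0<1$. Then

$$(1-\gamma/k)^k\le e^{-\gamma-\gamma^2/(2k)}\le e^{-\gamma}-\Omega(\tau_0),$$

and Lemma D1(iii) with $\varepsilon\ge0$ again gives the claimed factors. ∎
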